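# Two Balances: A Short Privacy Proof for On-device Budgeting in Ad-Measurement Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Browsers are moving ad measurement from cross-site tracking to APIs based on differential privacy (DP), and the draft W3C standard takes its accounting from Cookie Monster (Tholoniat et al., SOSP 2024). The main theorem of that work says that a budget of $\epsilon$ per device-epoch gives individual $\epsilon$-DP for queries that ignore purely public data, and individual $2\epsilon$-DP for all queries. We prove both cases, with adaptively chosen queries and data, by a single induction. Its hypothesis is that the privacy loss still to come is at most the budget still unspent, added over the two runs being compared. The proof needs only the triangle inequality and the formula for the Laplace density. It uses no intermediate game, hybrid run, or composition theorem.

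## 1 Introduction

Private advertising measurement is becoming a Web standard. In the W3C Attribution API, each browser keeps privacy budgets for each period of time, or *epoch*, and pays from them when that epoch's data can affect a report. An epoch that cannot pay is silently left out. This design comes from Cookie Monster [11], and its users need a privacy proof that is easy to check.

The difficulty is that charges depend on private data. Two runs on neighboring databases pay different amounts and run out of budget at different times. Tholoniat et al. handle this with two privacy games and three intermediate theorems, which together give their main result, the individual DP (IDP) guarantee [11, Thm. 1].

Our main contribution is a direct proof of that result. After any query, the system is the same system with smaller balances. A guarantee stated in terms of the *current* balances of both runs can therefore serve as its own induction hypothesis (§3). The model and statements are in §4, and the whole proof is Appendix A.1. Induction on a remaining budget is a known way to analyze a single public budget [6, 8]. What we add is the quantity on which to run it when the budgets are private and differ between the runs.

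As a second contribution, we apply the same induction to the companion results of [11] on collusion and unlinkability. The unlinkability statement turns out to need an extra hypothesis. We give a counterexample without it and a proof with it (Appendix A.2). The main theorem is unaffected.

## 2 Review of the Existing Proof

### 2.1 Proof Architecture

The guarantee compares a device-epoch record holding events $F$ with one holding only their public part $F\cap P$. The proof in [11, App. D] has three layers. We use the numbering of the arXiv version.

**Inner game (Thm. 5).** A record is compared with an empty record. The likelihood ratio of the transcript is factored into conditional ratios, and their logarithms are summed against the budget.

**Outer game (Thm. 6).** Public events and report identifiers are added. A second factorization reduces this game to two instances of the inner game, whose empty-record runs are then identified. This gives $2\epsilon$.

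**Restricted queries (Thm. 7).** For queries that ignore purely public data, the system is shown to be equivalent to one where the public record has capacity zero. This gives $\epsilon$.

### 2.2 Improvement Opportunity

The runs on an empty record are there because a charge measures distance from the empty set. But the empty set can be used inside a single report, where the comparison is just the triangle inequality in $\mathbb R^m$. No run on an empty record is then needed, and the two cases differ by one term of that inequality.

## 3 Proof Overview

We follow the two runs side by side. Let $B$ and $B'$ be the protected record's balances in them. We show that the gap between the two noiseless answers to a query, divided by the noise scale, is at most the drop in $B+B'$. That drop covers the privacy loss of the current answer. By induction, what remains covers all later answers.

**Execution example.** One epoch on Maya's phone holds a public purchase $p$ and a private impression $f$. In the neighboring database it holds only $p$. Both balances start at $1$. A shop asks three queries about this epoch, each with noise scale $100$.

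| Query | Run on $\{p,f\}$ | Run on $\{p\}$ | Gap / scale | $B+B'$ |
|---|---|---|---|---|
| 60 if $f$ is present | 60, pays 0.6 | 0, pays 0 | 0.6 | $2\to1.4$ |
| the same again | 0, cannot pay | 0, pays 0 | 0 | $1.4\to1.4$ |
| 80 if $p$ is present without $f$ | 0, pays 0 | 80, pays 0.8 | 0.8 | $1.4\to0.6$ |

Only the third query reacts to purely public data, and only its gap needs $B'$. If such queries are excluded, $B$ alone suffices. This is the difference between $\epsilon$ and $2\epsilon$.

## 4 Formal Modeling and Analysis

We restate the model of [11] in §4.1 and give the guarantees in §4.2.

### 4.1 Formal System Model

#### 4.1.1 Data Model

Fix a universe of impression and conversion events, and a subset $P$ of *public* events. A *record* $(d,e,F)$ consists of a device $d$, an epoch $e$ and a set of events $F$. A database has at most one record for each pair $(d,e)$. Every record of device $d$ has budget *capacity* $\epsilon_d^G\ge0$.

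#### 4.1.2 Query Model

**Requests and queries.** A *request* specifies a device, a window of distinct epochs $e_1,\dots,e_k$, and an attribution function $A$ that maps $k$ event sets to $\mathbb R^m$. A *query* is a finite list of requests with a common $m$, together with a noise scale $b>0$. In the notation of [11], $b=\sigma/\sqrt2$.

**Sensitivity bounds.** When a request reaches a record $(d,e_i,F)$, the device computes, from that record and the request alone, a number $\Delta$ such that

$$\|A(F_1,\dots,F_{i-1},F,F_{i+1},\dots,F_k)-A(F_1,\dots,F_{i-1},\emptyset,F_{i+1},\dots,F_k)\|_1\le\Delta\tag{1}$$

for all values of the other arguments. This spells out the requirement in [11] that $\Delta$ bound the report's individual sensitivity. We allow any such rule. Cookie Monster's own rule has three cases, each of which satisfies (1) on inspection:

- $\Delta=0$ if $A$ depends only on events in a set $F_A$ disjoint from $F$;
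- $\Delta=\|A(F)-A(\emptyset)\|_1$ if $k=1$;
- otherwise, $\Delta$ is a bound on the left side of (1) valid for all $i$ and all arguments.

#### 4.1.3 Algorithm

The *state* consists of the stored records, a *balance* for each, and a table from report identifiers to devices. There are two moves.

**Store.** New records are stored, each with balance equal to its capacity. Each public event $f$ of a new record receives an independent uniform identifier $r$, drawn from $[0,1]$, say, so that identifiers are distinct. The table maps $r$ to the record's device. The set of pairs $(r,f)$ is released.

**Ask.** A query's requests are processed in order. For each epoch in a request's window, the device's record *pays* $\Delta/b$ from its balance if it can afford to, and then supplies its events as that argument of $A$. If the record cannot pay or is absent, nothing is paid and the argument is $\emptyset$. Let $\mu$ be the sum of the resulting values of the attribution functions. The system releases $\mu+X$, where $X$ is fresh noise with density

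$$\ell(z)=(2b)^{-m}\exp(-\|z\|_1/b).$$

Balances are never negative, and the new state does not depend on $X$.

**Querier.** A randomized querier chooses all moves adaptively, including the records to store. It designates a request's device by an identifier, or directly by name. One record, the *target*, is fixed beforehand. The querier may include it in a Store move without being shown its events. Until then, the target waits in the state with its full capacity and counts as absent. The querier's *view* consists of its coins and all releases. As in [11], the number of moves has an arbitrary finite bound. All maps and sets are assumed measurable.

One Store followed by Asks is the Cookie Monster algorithm [11, Alg. 1]. Interleaving the two moves gives the adaptive data of [11, Alg. 3].

### 4.2 IDP Formulation and Guarantees

Write $V\approx_\eta V'$ if, for every set $S$,

$$\Pr[V\in S]\le e^\eta\Pr[V'\in S]\quad\text{and}\quad\Pr[V'\in S]\le e^\eta\Pr[V\in S].$$

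**Theorem 1 (Individual DP guarantee; [11, Thm. 1]).** *Fix $P$, the capacities, a record $(d,e,F)$ and a querier. Let $V$ and $V'$ be the views when the target is $(d,e,F)$ and $(d,e,F\cap P)$, respectively.*

***Case 1.*** *If every attribution function the querier may submit satisfies*

$$A(F_1,\dots,F_i\cap P,\dots,F_k)=A(F_1,\dots,\emptyset,\dots,F_k)$$

*for all $i$ and all $F_1,\dots,F_k$, then $V\approx_{\epsilon_d^G}V'$.*

***Case 2.*** *For arbitrary attribution functions, $V\approx_{2\epsilon_d^G}V'$.*

For the induction, we state the same guarantee from an arbitrary starting point. Fix $F$ and $F'$ with $F\cap P=F'\cap P$. Call two states *twins* if they coincide except that the target has events $F$ and balance $B$ in the first, and events $F'$ and balance $B'$ in the second. Say that $F'$ is *ignored* if replacing an argument $F'$ by $\emptyset$ never changes the value of an attribution function the querier may submit.

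**Theorem 2 (Remaining budget bounds remaining loss).** *The views of a querier started from twin states satisfy $V\approx_\Phi V'$ with $\Phi=B+B'$. If $F'$ is ignored, this holds with $\Phi=B$.*

Theorem 1 is the instance with $F'=F\cap P$ and the initial states, where $B=B'=\epsilon_d^G$. The condition of Case 1 makes $F'$ ignored. Since $B$ and $B'$ are arbitrary, Theorem 2 also covers capacities that vary from record to record.

Unlinkability compares a set of events on one device with the same events split across two. It is a separate result and is not used for Theorem 1.

**Theorem 3 (Unlinkability guarantee, corrected).** *Let $d_0\ne d_1$ and $F_1\subseteq F_0$. Put $x_0=(d_0,e,F_0)$, $x_1=(d_1,e,F_1)$ and $x_2=(d_0,e,F_0\setminus F_1)$. Let $V$ and $V'$ be the views on the databases $D_0+x_0$ and $D_0+x_1+x_2$. Suppose that whenever a request uses the identifier of one of the moved events $F_1$, its window contains no record of $D_0$ on $d_0$ or $d_1$. Then $V\approx_\eta V'$ with $\eta=2\epsilon_{d_0}^G+\epsilon_{d_1}^G$. Without the supposition, the conclusion can fail.*

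Intuitively, moving a public event also redirects its identifier. That identifier then gives access to the other epochs of a different device, and each of those epochs has its own budget.

## 5 Evaluation

We assess the proof through two questions.

**Q1: What does it remove?**

| | Proof in [11] | Appendix A.1 |
|---|---|---|
| Experiments | two games and a reduction | the system itself |
| Runs compared | two outer, four inner | two |
| Probability argument | two factorizations of whole transcripts | one average over the next release |
| Case 1 | a further theorem that changes a capacity | one term is zero |
| Statements proved on the way | three | one |

**Q2: Does it lose anything?** The query classes, adaptivity and constants are those of [11, Thm. 1], and the constants are optimal. Take capacity $\epsilon$, $P=\{p\}$, $F=\{p,f\}$, $b=1$ and one single-epoch request. Let $A(H)$ be $\epsilon$ if $f\in H$, $-\epsilon$ if $H=\{p\}$, and $0$ otherwise. Both runs pay $\epsilon$. The answer is at least $\epsilon$ with probability $1/2$ in the first run and $e^{-2\epsilon}/2$ in the second. Replacing $-\epsilon$ by $0$ gives a Case 1 query with ratio $e^\epsilon$.

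## 6 Related Work

**Privacy filters.** The Laplace density bound is due to Dwork et al. [2], and filters to Rogers et al. [9]. Ebadi et al. [3] and Feldman and Zrnic [4] developed individual budgets that drop exhausted records. The closest precedent for our induction is Hartmann et al. [6], who remove the first query and apply the hypothesis with the reduced budget. Regehr et al. [8] develop a general theory of such residual budgets, and Koskela et al. [7] track remaining budget in individual Gaussian accounting. Maintaining a relation between two runs while paying for their differences is the method of coupling proofs [1]. Our argument applies these ideas to the sum of two private balances.

**Private ads measurement.** The model, Theorem 1, and the idea of comparing two records through the empty set belong to Tholoniat et al. [11]. Ghazi et al. [5] treat the Privacy Sandbox APIs by passing to a universal mechanism with individual filters and invoking a filter theorem. Big Bird [10] compares a record directly with its public part, as we do, and sums losses along the transcript. It obtains the counterpart of Case 1 for a global budget, with conversions as the public events. Our induction handles Case 2 in the same step, although there neither run's payments alone bound the loss. Big Bird also shows that per-querier guarantees can fail when other queriers influence the data or share limits. Theorem 1, here as in [11], concerns a single querier.

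## 7 Conclusion

Cookie Monster's main guarantee follows from one invariant: the protected record's unspent budget, added over two neighboring runs, bounds all future privacy loss. Checking it requires looking at only one move of the system.

## A Proofs of Privacy Guarantees (§4.2)

### A.1 Individual DP Guarantees (Thms. 1 and 2)

*Proof.* By averaging over its coins, we may assume the querier is deterministic. We prove Theorem 2 for all twins and all queriers by induction on the bound on the number of moves. If no move is made, the views are equal and $\Phi\ge0$. Otherwise, the first move is the same in both runs.

**Store.** Both runs store the same public events on the same devices, so the identifiers have the same law. For each fixed draw of them, the releases are equal and the new states are twins with the same $\Phi$. Apply the induction hypothesis and average over the draw.

**Ask.** Given the query, what a record pays and supplies depends only on its own events and balance. Every record other than the target therefore acts identically in the two runs, and the new states are twins. Let $\Phi^+$ be their value of $\Phi$.

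A request that does not reach the target has the same value in both runs. For one that does, let $a(\cdot)$ be its attribution function as a function of the target's argument, with the other arguments fixed at their common values. Suppose the target supplies $H\in\{F,\emptyset\}$ and pays $c$ in the first run, and supplies $H'\in\{F',\emptyset\}$ and pays $c'$ in the second. A record either supplies $\emptyset$ or pays $\Delta/b$, so (1) gives

$$\|a(H)-a(H')\|_1\le\|a(H)-a(\emptyset)\|_1+\|a(\emptyset)-a(H')\|_1\le bc+bc'.\tag{2}$$

If $F'$ is ignored, then $a(H')=a(\emptyset)$ and the term $bc'$ can be dropped. In either case, summing over the requests shows that the noiseless answers satisfy

$$\|\mu-\mu'\|_1\le b\,(\Phi-\Phi^+).\tag{3}$$

By the triangle inequality in the exponent of $\ell$, it follows that $\ell(y-\mu)\le e^{\Phi-\Phi^+}\ell(y-\mu')$ for every $y$.

Let $g(y)$ and $g'(y)$ be the probabilities, in the two runs, that the view lies in $S$ when the first answer is $y$. After that answer, the same querier continues from the new twins with one move fewer. Hence $g(y)\le e^{\Phi^+}g'(y)$ by induction, and

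$$\Pr[V\in S]=\int\ell(y-\mu)\,g(y)\,dy\le e^{\Phi}\int\ell(y-\mu')\,g'(y)\,dy=e^\Phi\Pr[V'\in S].$$

Both (3) and the induction hypothesis are symmetric in the two runs, so the reverse inequality holds too. This proves Theorem 2. Taking the initial states and $F'=F\cap P$ gives Theorem 1. ∎

### A.2 Unlinkability Guarantees (Thm. 3)

*Proof.* Each public event of $F_0$ occurs once in $x_0$, and once in $x_1$ and $x_2$ together. Give corresponding public events the same identifier in both runs, so that the initial releases are equal. It suffices to prove the bound for each such draw.

Now call two states twins if the records of $D_0$ have the same balances in both. Let $\Phi$ be the balance of $x_0$ in the first state plus the balances of $x_1$ and $x_2$ in the second. Initially $\Phi=2\epsilon_{d_0}^G+\epsilon_{d_1}^G$.

By assumption, a request that uses the identifier of a moved event reaches no record of $D_0$ in either run. Every other request goes to the same device in both runs. The records of $D_0$ therefore act identically, and twins remain twins.

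The two argument lists of a request can differ only at epoch $e$. When they do, each of the two arguments is either $\emptyset$ or is supplied by one of $x_0,x_1,x_2$. So (2) holds with $c$ the payment of $x_0$, and $c'$ the payment of $x_1$ or $x_2$. Summing gives (3), and the induction concludes by the last two paragraphs of Appendix A.1.

**Counterexample without the supposition.** Let all capacities be $1$, and take $F_0=P=\{p_0,\dots,p_N\}$ and $F_1=\{p_1,\dots,p_N\}$. Let $D_0$ consist of the records $(d_0,e_j,\{f_j\})$ for $j=1,\dots,N$, with private impressions $f_j$ in distinct epochs $e_j$ before $e$.

Ask one query with $b=1$ and $N$ requests. Request $j$ uses the identifier of $p_j$, the single epoch $e_j$, and $A_j(H)=\mathbf 1[f_j\in H]$.

On $D_0+x_0$, all requests go to $d_0$. Each record of $D_0$ pays $1$, and $\mu=N$. On $D_0+x_1+x_2$, all requests go to $d_1$, which has no records in those epochs, and $\mu'=0$. The answer is at least $N$ with probabilities $1/2$ and $e^{-N}/2$. For $N\ge4$, the ratio $e^N$ exceeds $e^3$. ∎

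Thus [11, Thm. 2] does not hold as stated when identifiers are routed as in [11, Alg. 1]. The same query distinguishes $(d_0,e,F_1)$ from $(d_1,e,F_1)$, so the case $d_0\ne d_1$ of [11, Thm. 6] also fails. The main theorem needs only its same-device case, which Theorem 2 establishes.

### A.3 Privacy Guarantees Under Colluding Queriers

Suppose $n$ queriers have public sets $P_1,\dots,P_n$, and each record keeps a separate balance for each querier, with capacities $\epsilon_d^{G_1},\dots,\epsilon_d^{G_n}$. Regard the coalition as one querier and put $P=\bigcup_iP_i$. Let $B$ and $B'$ be the sums of the target's $n$ balances in the two runs.

Since $F\cap P=F'\cap P$, every member sees the same public events in both runs. A payment from any of the target's balances lowers the corresponding sum by that amount. Appendix A.1 therefore applies unchanged.

The coalition's joint views satisfy $V\approx_\eta V'$ with $\eta=2\sum_i\epsilon_d^{G_i}$, and with half this value if $F'$ is ignored by all members. This is the same-device case of [11, Thm. 10]. Here it holds for adaptively chosen data and needs no concurrent composition theorem.
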